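# A Quasi-Polynomial Approximation Scheme for Binary Control of Semilinear Elliptic PDEs with Localized Sources

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of selecting a cheapest set of sources such that the state of a semilinear elliptic partial differential equation (PDE) stays above a given function. For non-decreasing convex nonlinearities, Buchheim, Kuhlmann, and Meyer proved that the state is concave and submodular in the controls, and derived an exact algorithm with an exponential worst-case bound. We show that the problem has a quasi-polynomial approximation scheme in every fixed dimension, provided that the sources are non-negative, are supported in cubes of bounded overlap, and can be switched independently. The computed control costs at most $1+\varepsilon$ times the optimum and violates the state constraint by at most $\delta$ in $L^1$. For fixed $\varepsilon$, the number of PDE solves is quasi-polynomial in $1/\delta$ and in the number, strength, and reciprocal size of the sources. This bound does not depend on the nonlinearity, the state bound, or the costs, and the coefficients of the operator need not be continuous. The proof combines submodularity with an exponentially accurate nonlinear analogue of multipole expansions. For maximization under upper state bounds we obtain such a scheme without convexity. Under the exponential time hypothesis, no polynomial-time algorithm achieves our guarantee for lower state bounds in three dimensions.

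## 1 Introduction

Many design problems ask for a selection of devices whose joint effect is described by a diffusion equation. A typical case is the heating of a workpiece to a prescribed minimum temperature by as few sources as possible. Buchheim, Kuhlmann, and Meyer [7] introduced a general model for such tasks. For independent binary controls it reads

$$\left.\begin{array}{rll} \min & c^\top u & \\ \text{s.t.} & y\ge y_{\min} & \text{a.e. in }\Omega\\ & Ay+g(y)=\sum_{i=1}^n u_i\psi_i & \text{in }\Omega\\ & \frac{\partial y}{\partial n_A}+b(y)=\sum_{i=1}^n u_i\phi_i & \text{on }\Gamma_N\\ & y=0 & \text{on }\Gamma_D\\ \text{and} & u\in\{0,1\}^n. & \end{array}\right\}\qquad\text{(COCP)}$$

Here $\Omega\subset\mathbb R^d$ is a bounded domain, $A$ is a linear elliptic operator, $g$ and $b$ are non-decreasing and convex, and the form functions $\psi_i,\phi_i$ are non-negative. We write $S(u)$ for the state and OPT for the optimal value. It is shown in [7] that $S(u)(x)$ is concave and submodular in $u$, which leads to a finite outer approximation algorithm. The bound proved on its number of iterations is $2^n$, and every iteration solves an integer linear program.

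This leaves open whether near-optimal controls can be found without an exponential search. Rounding methods [10,17] give guarantees as the control grid is refined, but no approximation ratio for a given collection of possibly strong sources. McCormick relaxations [15,21] provide lower bounds for branch-and-bound. Mukherjee and Panda [18] recently used order properties of the solution operator to reduce a robust optimization problem to submodular minimization. Problem (COCP), however, is a submodular *covering* problem. The best general guarantee we are aware of is the logarithmic ratio that follows from [7] and Wolsey's analysis of the greedy algorithm [22].

Approximation schemes are known for geometric covering problems in which each point must lie in one of the chosen objects [12,19]. In (COCP), all sources contribute to all constraints, and they interact nonlinearly. Distant sources cannot be neglected, since a single one of them may contribute much more than the tolerance in the state constraint.

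### 1.1 Contribution

We assume that each source is supported in a cube and that no point lies in more than $\kappa$ of these cubes. Let $M$ bound $n$, the norm of the total source, the reciprocal side lengths of the cubes, $1/\varepsilon$, and $1/\delta$. Our main result is a deterministic algorithm that, for feasible instances, computes a binary control with

$$c^\top u\le(1+\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad\|(y_{\min}-S(u))^+\|_{L^1(\Omega)}\le\delta \tag{1}$$

using at most

$$\exp\big(C\,\kappa\,\varepsilon^{1-d}\log^{9d}M\big) \tag{2}$$

PDE solves and other operations. The constant $C$ depends only on the domain and the linear part of the equation. If the states are uniformly Hölder continuous, the violation can be bounded pointwise.

The proof has two ingredients. First, if the controls inside a thin layer are known, then the two sides of the layer interact through a polylogarithmic number of bits. This holds uniformly over all monotone nonlinearities. Second, we cannot enumerate the controls of an optimal solution inside a layer, but we can replace them by controls from a short computable list. The replacement takes polylogarithmically many rounds, each of which halves the remaining error by submodularity.

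Recursion along cheap cuts follows the pattern of geometric approximation schemes [1,4,12,19]. The first ingredient is a nonlinear relative of the low-rank approximation of Green's functions [6], of equivalent densities in multipole methods [23], and of exponential localization in multiscale methods [11,16]. Its proof uses the nudging term of data assimilation [5] and Agmon's weights [2].

We extend the scheme to mixed-integer controls and, without convexity, to upper state bounds. We also prove that, for $d=3$, the guarantee (1) cannot be achieved in time polynomial in $M$ unless the exponential time hypothesis (ETH) fails. The results concern complexity, and the algorithm is not practical as it stands.

### 1.2 Outline

Section 2 collects the assumptions and known results. Section 3 constructs equivalent sources, and Section 4 uses them to split the problem along a layer with known controls. Section 5 shows how to produce such a layer. The algorithm and the main theorem follow in Section 6, the extensions in Section 7, and the lower bound in Section 8.

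## 2 Standing Assumptions and Known Results

Let $\Omega\subseteq(0,1)^d$ be a Lipschitz domain whose boundary is partitioned into measurable sets $\Gamma_D$ and $\Gamma_N$. The space $V=\{v\in H^1(\Omega):v=0\text{ a.e. on }\Gamma_D\}$ carries the $H^1$-norm. The linear part of the equation is given by

$$\mathfrak a(y,v)=\int_\Omega\big(a\nabla y\cdot\nabla v+(\beta\cdot\nabla y)\,v+a_0\,yv\big)\,\mathrm dx+\int_{\Gamma_N}b_0\,yv\,\mathrm ds,$$

where the last term allows a linear part of the boundary nonlinearity to be split off. All coefficients are bounded and measurable, and the matrix $a$ is uniformly elliptic. We assume $\mathfrak a(v,v)\ge\alpha\|v\|_V^2$ on $V$ with some $\alpha\in(0,1]$. The letter $C$ denotes constants depending only on $d$, $\Omega$, and $\mathfrak a$.

The functions $g(x,t)$ and $b(x,t)$ are measurable in $x$ and non-decreasing in $t$. They are Lipschitz continuous in $t$, uniformly in $x$, and square integrable at $t=0$. The Lipschitz constant enters none of our bounds.

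**Assumption 1** *The form functions are non-negative, and*
$$\langle f_i,v\rangle:=\int_\Omega\psi_iv\,\mathrm dx+\int_{\Gamma_N}\phi_iv\,\mathrm ds$$
*defines an element of $V^*$. Both $\psi_i$ and $\phi_i$ vanish outside a given closed axis-parallel cube $P_i\subseteq[0,1]^d$ of side $h_i>0$. No point lies in more than $\kappa$ of the cubes $P_1,\dots,P_n$.*

**Assumption 2** *The functions $g(x,\cdot)$ and $b(x,\cdot)$ are convex for almost every $x$.*

Assumption 1 holds throughout, while Assumption 2 is used only where stated. The costs $c_i$ are positive and $y_{\min}\in L^1(\Omega)$. We identify binary controls with sets $U$ and write $c(U)=\sum_{i\in U}c_i$ and $f_U=\sum_{i\in U}f_i$. Given $\varepsilon,\delta\in(0,1)$, we fix a number

$$M\ge\max\Big\{2,\ n,\ \Big\|\sum_{i=1}^n f_i\Big\|_{V^*},\ \max_i\frac1{h_i},\ \frac1\varepsilon,\ \frac1\delta\Big\}.$$

Since the $f_i$ are non-negative, $\|f_U\|_{V^*}\le M$ for all $U$.

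*Example 1* The model problems in [7] have the nonlinearity $y^p/(2p)$ or a radiation boundary condition. Their states lie in a bounded interval on which the nonlinearity is convex and non-decreasing. Extending it affinely outside this interval changes no state and makes it Lipschitz continuous. In the radiation problem, the temperature is at least the positive ambient temperature. The slope of $b$ is therefore bounded away from zero on this interval, and moving a linear part into $b_0$ makes $\mathfrak a$ coercive. Assumption 1 holds with bounded $\kappa$ if, for instance, the sources sit on the cells of a quasi-uniform shape-regular mesh.

Define $\mathcal A:V\to V^*$ by

$$\langle\mathcal A(y),v\rangle=\mathfrak a(y,v)+\int_\Omega g(x,y)v\,\mathrm dx+\int_{\Gamma_N}b(x,y)v\,\mathrm ds.$$

Monotonicity of $g$ and $b$ and positivity of the trace give

$$\langle\mathcal A(y)-\mathcal A(y'),v\rangle\ge\mathfrak a(y-y',v)\qquad\text{if }(y-y')v\ge0\text{ a.e.} \tag{3}$$

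If $(y-y')v=0$ a.e., both sides of (3) vanish. We refer to this as *locality*. In particular, $\mathfrak a(v,v^+)=\mathfrak a(v^+,v^+)$, where $v^\pm=\max(\pm v,0)$.

For $w\in V$ and a Lipschitz function $\omega$, put $v=\omega w$ and $\xi=w\nabla\omega$. Then $\omega\nabla w=\nabla v-\xi$ and $\nabla(\omega^2w)=\omega(\nabla v+\xi)$. Coercivity and Young's inequality yield

$$\mathfrak a(w,\omega^2w)\ge\frac\alpha2\|\omega w\|_V^2-C\|w\nabla\omega\|_{L^2(\Omega)}^2. \tag{4}$$

Our recursion works with the following class of problems. A *subproblem* $\mathcal P=(Q,y_0,f_0,I,\ell)$ consists of

- an open axis-parallel box $Q\subseteq(0,1)^d$, the length of whose longest side is denoted by $s$;
- data $y_0\in V$ and $f_0\in V^*$;
- a set $I$ of indices with $P_i\subseteq\overline Q$ for all $i\in I$;
- a Carathéodory function $\ell:\Omega\times\mathbb R\to\mathbb R$ with $\ell(\cdot,0)\in L^1(\Omega)$, such that $\ell(x,\cdot)$ is convex, non-increasing, and Lipschitz continuous with a given constant $\Lambda\ge1$.

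Let $V_Q=\{v\in V:v=0\text{ a.e. in }\Omega\setminus Q\}$. For $f\in V^*$, the problem

$$y\in y_0+V_Q,\qquad\langle\mathcal A(y),v\rangle=\langle f_0+f,v\rangle\quad\forall\,v\in V_Q \tag{5}$$

has a unique solution, which depends on $f$ with Lipschitz constant $1/\alpha$ [24, Thm. 25.B]. For $U\subseteq I$, let $y_U$ be the solution for $f=f_U$, and set

$$\Phi(U)=\int_{\Omega\cap Q}\ell(x,y_U(x))\,\mathrm dx.$$

An *operation* is the solution of a problem of type (5), the evaluation of an integral, or an elementary computation with real numbers. Inexact evaluations are discussed in Remark 1.

The next proposition is [7, Thm. 5] for subproblems; see also [18, Thm. 3.4] for the passage to integral functionals. We include the short proof.

**Proposition 1**

*(i) If $U\subseteq U'$, then $y_U\le y_{U'}$ and $0\le\Phi(U)-\Phi(U')\le\Lambda M/\alpha$.*

*(ii) Under Assumption 2, $\Phi$ is supermodular: $\Phi(U)+\Phi(U')\le\Phi(U\cap U')+\Phi(U\cup U')$ for all $U,U'\subseteq I$.*

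*Proof* Testing the difference of the two equations with $(y_U-y_{U'})^+$ and using (3) gives $y_U\le y_{U'}$. Moreover, $\|y_{U'}-y_U\|_V\le M/\alpha$ and $|\Omega|\le1$. This proves (i).

For (ii), write $y_\cap$ and $y_\cup$ for the states of $U\cap U'$ and $U\cup U'$, and put $\bar y=y_U+y_{U'}-y_\cap$. Since $y_\cap\le y_U,y_{U'}$, every convex function $\varphi$ satisfies
$$\varphi(y_U)+\varphi(y_{U'})\le\varphi(y_\cap)+\varphi(\bar y).$$
Hence $g(y_U)+g(y_{U'})\le g(y_\cap)+g(y_\cup)$ wherever $y_\cup>\bar y$, and likewise for $b$. Combining the four equations with the test function $e=(y_\cup-\bar y)^+\in V_Q$ gives $\mathfrak a(e,e)\le0$. Thus $y_\cup\le\bar y$. Now take $\varphi=\ell(x,\cdot)$ and use $\ell(x,\bar y)\le\ell(x,y_\cup)$. □

We also need a form of the greedy analysis in [22].

**Proposition 2** *Let $J\subseteq\{1,\dots,n\}$, and let $F$ be a non-increasing supermodular function on the subsets of $J$ with $F(\emptyset)-F(J)\le\Delta$. Let $0<\eta\le\Delta$. With $O(n^3)$ evaluations of $F$, one can compute a list of at most $(n+1)^2$ subsets of $J$ with the following property. For every $T^*\subseteq J$, some set $T$ in the list satisfies*
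$$F(T)\le F(T^*)+\eta\qquad\text{and}\qquad c(T)\le\big(1+\log(\Delta/\eta)\big)\,c(T^*).$$

*Proof* For each $\bar c\in\{c_i:i\in J\}$, order the elements of cost at most $\bar c$ greedily, always appending one with the largest decrease of $F$ per unit cost. List the empty set and all prefixes of these orders.

For $T^*\ne\emptyset$, consider $\bar c=\max_{i\in T^*}c_i$. If a prefix $T$ has excess $e=F(T)-F(T^*)>0$, then
$$e\le F(T)-F(T\cup T^*)\le\sum_{i\in T^*\setminus T}\big(F(T)-F(T\cup\{i\})\big).$$
The next element $i$ therefore reduces the excess to at most $e\,(1-c_i/c(T^*))$. Consequently, prefixes with excess above $\eta$ cost at most $c(T^*)\log(\Delta/\eta)$. The first prefix with excess at most $\eta$ costs at most $\bar c\le c(T^*)$ more. □

## 3 Equivalent sources

Fix a subproblem. A *cut* is a union $Z$ of one or two hyperplanes that meet $Q$ and are orthogonal to the same coordinate axis. Given a width $\gamma\in(0,s]$, define the layers

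$$Z_k=\{x\in\mathbb R^d:\operatorname{dist}(x,Z)<k\gamma\}.$$

Norms over $Z_k$ are understood as norms over $\Omega\cap Z_k$. For $W\subseteq I$, we call $U\subseteq I$ *compatible* with $(Z,W)$ if $W\subseteq U$ and $P_i\cap Z_5=\emptyset$ for all $i\in U\setminus W$. Thus the controls near the cut are determined by $W$.

Near the cut, all remaining sources can be imitated by a piecewise constant function from a short list.

**Lemma 1** *For every $\tau\in(0,1)$, there is an explicit set $\mathcal S$ of piecewise constant functions vanishing on $Z_3$, with*
$$\log|\mathcal S|\le C\,(s/\gamma)^{d-1}\log^{d+1}\frac{M}{\gamma\tau},$$
*and with the following property. For every $W$ and every $U$ compatible with $(Z,W)$, there is $\sigma\in\mathcal S$ such that the solution $\tilde y$ of (5) for $f=f_W+\sigma$ satisfies $\|\tilde y-y_U\|_{H^1(Z_3)}\le\tau$.*

*Proof* Let $\lambda=\gamma/m$ with an integer $m\ge1$ to be chosen. Consider the cubes of a uniform grid of mesh size $\lambda$ that meet $Q\cap Z_5$. Their intersections with $\Omega$, if of positive measure, are called cells. Let $K$ be the union of the cells and $\nu\le C(s/\gamma)^{d-1}m^d$ their number. Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the span of their indicator functions. Extending $v\in V$ to $H^1(\mathbb R^d)$ and applying Poincaré's inequality on each cube gives

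$$\|v\|_{L^2(K)}^2\le\|\Pi v\|_{L^2}^2+C\lambda^2\|v\|_V^2. \tag{6}$$

Put $y=y_U$. By strong monotonicity, there is a unique $y'\in y_0+V_Q$ with
$$\langle\mathcal A(y'),v\rangle+\lambda^{-2}(\Pi(y'-y),v)_{L^2}=\langle f_0+f_W,v\rangle\qquad\forall\,v\in V_Q.$$
Then $w=y-y'\in V_Q$ satisfies

$$\langle\mathcal A(y)-\mathcal A(y'),v\rangle+\lambda^{-2}(\Pi w,v)_{L^2}=\langle f_{U\setminus W},v\rangle\qquad\forall\,v\in V_Q. \tag{7}$$

For $\theta\in(0,1]$, define
$$\omega(x)=\exp\big(\theta\lambda^{-1}(5\gamma-\operatorname{dist}(x,Z))^+\big),\qquad v=\omega w,$$
and test (7) with $\omega^2w$. By compatibility, $\omega=1$ on all cubes $P_i$ with $i\in U\setminus W$. The right-hand side is therefore at most $M\|v\|_V$.

We have $|w\nabla\omega|\le\theta\lambda^{-1}|v|\chi_K$. Moreover, $|\omega(x)/\omega(x')-1|\le e^\theta-1\le2\theta$ for $x,x'$ in the same cell. Hence
$$(\Pi w,\omega^2w)_{L^2}=(\omega\,\Pi(\omega^{-1}v),v)_{L^2}\ge\|\Pi v\|_{L^2}^2-2\theta\|v\|_{L^2(K)}^2.$$
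Together with (3) and (4), this gives
$$\frac\alpha2\|v\|_V^2+\lambda^{-2}\|\Pi v\|_{L^2}^2-(C\theta^2+2\theta)\lambda^{-2}\|v\|_{L^2(K)}^2\le M\|v\|_V.$$
By (6), we can fix $\theta>0$, depending only on $\Omega$ and $\mathfrak a$, so that the left-hand side is at least $\frac\alpha4\|v\|_V^2$. Thus $\|\omega w\|_V\le4M/\alpha$. Since $\omega\ge1$ everywhere and $\omega\ge e^{\theta m}$ on $Z_4$, we obtain
$$\|w\|_{L^2(\Omega)}\le4M/\alpha,\qquad\|w\|_{H^1(Z_4)}\le CM\lambda^{-1}e^{-\theta m}.$$
Choose $m=\lceil C\log(M/(\gamma\tau))\rceil$ with $C$ so large that $\lambda^{-2}\|w\|_{H^1(Z_4)}\le\alpha\tau/3$.

The function $y'$ solves (5) for $f=f_W+\sigma'$, where $\sigma'=\lambda^{-2}\Pi w$. Expand $\sigma'$ in the $L^2$-normalized indicator functions of the cells. Delete the terms whose cells meet $Z_3$. These cells lie in $Z_4$, so the deleted part has norm at most $\alpha\tau/3$. Round the other coefficients towards zero to multiples of $\alpha\tau/(3\nu)$. The resulting function $\sigma$ satisfies $\|\sigma-\sigma'\|_{L^2}\le2\alpha\tau/3$. Hence $\|\tilde y-y'\|_V\le2\tau/3$ and $\|\tilde y-y\|_{H^1(Z_3)}\le\tau$.

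Let $\mathcal S$ consist of all such expansions with coefficients of absolute value at most $4M/(\alpha\lambda^2)$. Each coefficient has at most $e^{Cm}$ possible values, so $\log|\mathcal S|\le C\nu m$. □

## 4 Splitting the domain

Fix $Z$, $\gamma$, $W$, and any $\sigma\in L^2(\Omega)$ vanishing on $Z_3$. Let $\tilde y$ solve (5) for $f=f_W+\sigma$. On the two or three components $Q_j$ of $Q\setminus Z$, we define subproblems

$$\mathcal P_j=(Q_j,\ \tilde y,\ f_0+f_W,\ I_j,\ \hat\ell),\qquad I_j=\{i\in I\setminus W:P_i\subseteq\overline{Q_j}\setminus Z_5\}, \tag{8}$$

where
$$\hat\ell(x,t)=\ell(x,t)+\rho\Lambda\,\chi_{Z_3}(x)\,(\tilde y(x)-t)^+,\qquad\rho=C_0\gamma^{-d-3}.$$
The constant $C_0\ge1$ is determined in Lemma 2. Each part may thus use $\tilde y$ as Dirichlet datum on the cut, but pays a penalty if its state falls below $\tilde y$ nearby. The integrand $\hat\ell$ is admissible, with Lipschitz constant $(1+\rho)\Lambda$.

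The compatible sets are exactly the disjoint unions of $W$ with subsets of the $I_j$. For a compatible set $U$, define
$$\hat\Phi_\sigma(U)=\sum_j\Phi_j(U\cap I_j),$$
where $\Phi_j$ belongs to $\mathcal P_j$.

Fix such a set $U$ and put $y=y_U$. Write the state of $U\cap I_j$ in $\mathcal P_j$ as $\tilde y+z_j$ with $z_j\in V_{Q_j}$. Set
$$\hat V=\sum_jV_{Q_j},\qquad z=\sum_jz_j\in\hat V,\qquad\hat y=\tilde y+z.$$
Then $\hat\Phi_\sigma(U)=\int_{\Omega\cap Q}\hat\ell(x,\hat y)\,\mathrm dx$.

The space $\hat V$ contains every $v\in V_Q$ that vanishes on $Z_1$. It also contains every $v\in V$ with $|v|\le|v'|$ for some $v'=\sum_jv'_j\in\hat V$, because then $v=\sum_j\max(-|v_j'|,\min(v,|v_j'|))$. Locality and compatibility give

$$\langle\mathcal A(\hat y)-\mathcal A(y),v\rangle=0\qquad\text{for all }v\in\hat V, \tag{9}$$

$$\langle\mathcal A(\tilde y)-\mathcal A(y),v\rangle=0\qquad\text{for all }v\in V_Q\text{ vanishing outside }Z_3. \tag{10}$$

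We use the cutoff functions $\zeta_k=\min\{1,(k+1-\operatorname{dist}(\cdot,Z)/\gamma)^+\}$. They equal one on $Z_k$, vanish outside $Z_{k+1}$, and satisfy $|\nabla\zeta_k|\le1/\gamma$.

The penalty is exact, in the sense that no choice of $\sigma$ can make a control look better than it is.

**Lemma 2** *If $C_0$ is sufficiently large, depending only on $\Omega$ and $\mathfrak a$, then $\Phi(U)\le\hat\Phi_\sigma(U)$.*

*Proof* We first estimate $w=z^-=(\tilde y-\hat y)^+$. Let $k=d+2$ and $\omega=\zeta_2^k$. The function $-\omega^2w$ is admissible in both (9) and (10). By (3) and locality, $\mathfrak a(w,\omega^2w)\le0$. Applying (4) and Hölder's inequality with $q=2(d+1)/d$ gives
$$\|\omega w\|_V\le C\gamma^{-1}\|\zeta_2^{k-1}w\|_{L^2}\le C\gamma^{-1}\|\omega w\|_{L^q}^{1-1/k}\|w\|_{L^1(Z_3)}^{1/k}.$$
Since $V$ embeds into $L^q(\Omega)$, it follows that

$$\|\omega w\|_V\le C\gamma^{-d-2}\|w\|_{L^1(Z_3)}. \tag{11}$$

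Next we prove a version of Kato's inequality [14]. Let $\mu=\mathcal A(\tilde y+z^+)-\mathcal A(\tilde y)$, and let $v\in V_Q$ be non-negative and vanish outside $Z_3$. We claim that $\langle\mu,v\rangle\le0$.

For $t>0$, the function $v_t=\min(v,tz^+)$ is admissible in (9) and (10), and it vanishes where $z\le0$. By locality, $\langle\mu,v_t\rangle=0$. Thus
$$\langle\mu,v\rangle=\langle\mu,(v-tz^+)^+\rangle.$$
The principal part of the right-hand side is
$$\int_{\{0<tz<v\}}a\nabla z\cdot(\nabla v-t\nabla z)\,\mathrm dx\le\int_{\{0<tz<v\}}|a\nabla z|\,|\nabla v|\,\mathrm dx.$$
All other terms are integrals over the set $\{0<tz<v\}$, in $\Omega$ or on $\Gamma_N$, with integrands dominated by a fixed integrable function. Letting $t\to\infty$ proves the claim.

Since $\hat y=\tilde y+z^+-w$ and $wv\ge0$, the claim and (3) imply

$$\langle\mathcal A(\hat y)-\mathcal A(\tilde y),v\rangle\le-\mathfrak a(w,v). \tag{12}$$

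Finally, let $e=(\hat y-y)^+\in V_Q$. We have $(1-\zeta_1)e\in\hat V$. Using (3), (9), (10), and (12) in this order, we get
$$\alpha\|e\|_V^2\le\langle\mathcal A(\hat y)-\mathcal A(y),e\rangle=\langle\mathcal A(\hat y)-\mathcal A(\tilde y),\zeta_1e\rangle\le-\mathfrak a(w,\zeta_1e).$$
As $\omega=1$ on $Z_2$, the last term equals $-\mathfrak a(\omega w,\zeta_1e)$ and is at most $C\gamma^{-1}\|\omega w\|_V\|e\|_V$. By (11), a suitable $C_0$ gives
$$\|e\|_{L^1}\le\|e\|_V\le\rho\|w\|_{L^1(Z_3)}.$$
Integrating $\ell(x,y)\le\ell(x,\hat y)+\Lambda e$ completes the proof. □

**Lemma 3** *If $\|\tilde y-y\|_{H^1(Z_3)}\le\tau$, then $\hat\Phi_\sigma(U)\le\Phi(U)+C\Lambda\gamma^{-d-4}\tau$.*

*Proof* Let $r=\zeta_1(y-\tilde y)^+$, so that $\|r\|_V\le C\tau/\gamma$. The function $e=(y-\hat y-r)^+$ satisfies
$$0\le e\le(1-\zeta_1)(y-\tilde y)^++z^-$$
and hence belongs to $\hat V$. Since $(y-\hat y)e\ge0$, (9) and (3) yield
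$$0\ge\mathfrak a(y-\hat y,e)=\mathfrak a(e,e)+\mathfrak a(r,e).$$
Thus $\|e\|_V\le C\|r\|_V$, and $\|(y-\hat y)^+\|_{L^1}\le\|e+r\|_{L^1}\le C\tau/\gamma$. We conclude that
$$\hat\Phi_\sigma(U)\le\int_{\Omega\cap Q}\hat\ell(x,y)\,\mathrm dx+C(1+\rho)\Lambda\frac\tau\gamma\le\Phi(U)+\rho\Lambda\tau+C(1+\rho)\Lambda\frac\tau\gamma.\qquad\square$$

Lemmas 1–3 with $\tau=\eta\gamma^{d+4}/(C\Lambda)$ show that $\Phi$ is, up to a small error, a minimum of few separable functions. No convexity of $g$ or $b$ has been used.

**Theorem 1** *For every cut $Z$ and every $\eta\in(0,1)$, there is an explicit set $\mathcal S(Z)$ with*
$$\log|\mathcal S(Z)|\le C\,(s/\gamma)^{d-1}\log^{d+1}\frac{M\Lambda}{\gamma\eta}$$
*such that, for every $W$ and every $U$ compatible with $(Z,W)$,*
$$\Phi(U)\le\min_{\sigma\in\mathcal S(Z)}\hat\Phi_\sigma(U)\le\Phi(U)+\eta.$$

## 5 Fixing the controls near a cut

Theorem 1 requires the controls near the cut to be known. There are too many of them to enumerate. Switching all of them off may destroy feasibility, and switching all of them on may cost far more than the optimum. Submodularity resolves this difficulty.

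**Theorem 2** *Let Assumption 2 hold. Let $\eta\in(0,1)$, let $p,R$ be positive integers, and put $\gamma=s/(108pR)$. Suppose that*

$$2^{R-1}\ge\frac{(1+\rho)\Lambda M}{\alpha\eta}. \tag{13}$$

*With at most $\exp(C\kappa\,p^{d-1}R^{2d+1})$ operations, one can compute a list of pairs $(Z,W)$, where each $Z$ is a single hyperplane crossing the middle third of a longest side of $Q$. For every $B\subseteq I$, there are a pair in the list and a compatible set $B'$ with*
$$c(B')\le(1+R^2/p)\,c(B)\qquad\text{and}\qquad\Phi(B')\le\Phi(B)+3\eta.$$

*Proof* We may assume that a longest side is parallel to the $x_1$-axis. Divide its middle third into $p$ equal intervals. For the midpoint $t$ of such an interval, put $Z=\{x_1=t\}$ and
$$\Sigma_k=\{x:|x_1-t|<r_k\},\qquad r_k=\big(5+12(R-k)\big)\gamma,\qquad k=0,\dots,R.$$
These slabs shrink to $\Sigma_R=Z_5$. Define
$$L=\{i\in I:h_i>\gamma,\ P_i\cap\Sigma_0\ne\emptyset\},\qquad J_k=\{i\in I:h_i\le\gamma,\ P_i\cap\Sigma_k\ne\emptyset\}.$$
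Since $r_0+\gamma\le18R\gamma=s/(6p)$, the sets $J_0$ belonging to different midpoints are disjoint.

*Construction of the list.* Choose a midpoint $t$ and a subset $W_0\subseteq L$. For $k=0,\dots,R-1$, proceed as follows. Consider the auxiliary cut
$$Z'=\{x:|x_1-t|=r_k-6\gamma\},$$
choose $\sigma\in\mathcal S(Z')$, and form the three subproblems (8) for $(Z',W_k,\sigma)$.

The cubes indexed by $J_{k+1}$ lie in $\{|x_1-t|<r_k-11\gamma\}$. Hence all indices in $J_{k+1}\setminus W_k$ belong to the middle subproblem. Let $F$ be the function $\Phi_j$ of this subproblem, restricted to the subsets of $J_{k+1}\setminus W_k$. By Proposition 1, we can apply Proposition 2 to $F$ with $\Delta=(1+\rho)\Lambda M/\alpha$. Choose $T_k$ from the resulting list and set $W_{k+1}=W_k\cup T_k$.

The final list consists of all pairs $(Z,W_R)$ that arise from these choices.

*Size of the list.* The set $\overline Q\cap\Sigma_0$ is covered by $CR(s/\gamma)^{d-1}$ closed cubes of side $\gamma$. Every $P_i$ with $i\in L$ contains a vertex of one of them. Thus $|L|\le C\kappa R(pR)^{d-1}$.

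By (13), the logarithms of $n$, $p$, and $M\Lambda/(\gamma\eta)$ are at most $R$. Theorem 1 shows that each of the $R$ rounds offers at most $\exp(C(pR)^{d-1}R^{d+1})$ choices. This gives the bound on the number of operations.

*Quality of the list.* Given $B$, choose $t$ such that $c(B\cap J_0)\le c(B)/p$, and take $W_0=B\cap L$. We specify the remaining choices inductively, keeping track of
$$B_k=(B\setminus J_k)\cup W_k.$$
All cubes indexed by $B_k\setminus W_k$ avoid $\Sigma_k$. In round $k$, put
$$T^*=(B\cap J_{k+1})\setminus W_k,\qquad G=B\cap(J_k\setminus J_{k+1}).$$

For every $T\subseteq J_{k+1}\setminus W_k$, the set $B_k\cup T$ is compatible with $(Z',W_k)$, because $Z'_5\subseteq\Sigma_k$. The indices in $B_k\setminus W_k$ belong to the two outer subproblems. Therefore $\hat\Phi_\sigma(B_k\cup T)-F(T)$ does not depend on $T$.

By Theorem 1, choose $\sigma$ with $\hat\Phi_\sigma(B_k\cup T^*)\le\Phi(B_k\cup T^*)+\eta$. By Proposition 2 and (13), choose $T_k$ with
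$$F(T_k)\le F(T^*)+\eta,\qquad c(T_k)\le R\,c(T^*)\le R\,c(B)/p.$$
Lemma 2 then yields

$$\Phi(B_k\cup T_k)\le\hat\Phi_\sigma(B_k\cup T_k)\le\hat\Phi_\sigma(B_k\cup T^*)+\eta\le\Phi(B_k\cup T^*)+2\eta. \tag{14}$$

We have $B_{k+1}=B_k\cup G\cup T_k$. The sets $T^*$ and $G$ are disjoint, and $B_k\cup T^*\cup G$ contains $B$. Monotonicity, (14), and supermodularity give
$$\begin{aligned}2\Phi(B_{k+1})&\le\Phi(B_k\cup T_k)+\Phi(B_k\cup G)\\&\le\Phi(B_k\cup T^*)+\Phi(B_k\cup G)+2\eta\\&\le\Phi(B_k)+\Phi(B)+2\eta.\end{aligned}$$
Each round thus halves the excess $\Phi(B_k)-\Phi(B)$, up to an additive term $\eta$. By Proposition 1 and (13),
$$\Phi(B_R)-\Phi(B)\le2^{-R}\Lambda M/\alpha+2\eta\le3\eta.$$
The set $B'=B_R$ is compatible with $(Z,W_R)$. It is contained in $B\cup T_0\cup\dots\cup T_{R-1}$, which gives the bound on its cost. □

## 6 Approximation Algorithm

The *root subproblem* for an integrand $\ell$ with $\Lambda\le M$ has $Q=(0,1)^d$, $y_0=0$, $f_0=0$, and $I=\{1,\dots,n\}$. Its states are those of (COCP). We set
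$$D=d\big(\lfloor\log_{3/2}M\rfloor+1\big),\qquad\eta=\frac{2^{-D-2}}M,\qquad R=\lceil C_1\log^2M\rceil,\qquad p=\Big\lceil\frac{2DR^2}\varepsilon\Big\rceil,$$
where $C_1$ is a sufficiently large constant.

**Recursive Algorithm for a Subproblem $\mathcal P$**

1. If $I=\emptyset$, return $\emptyset$.
2. Compute the list of pairs $(Z,W)$ from Theorem 2.
3. For every pair in the list and every $\sigma\in\mathcal S(Z)$, apply the algorithm to the two subproblems (8). If it returns $U_1$ and $U_2$, record the candidate $W\cup U_1\cup U_2$.
4. Return a candidate $U$ that minimizes $c(U)+\Phi(U)$.

**Theorem 3** *Under Assumptions 1 and 2, the algorithm applied to the root subproblem needs at most the number of operations in (2). Its output $U$ satisfies*
$$c(U)+\Phi(U)\le(1+\varepsilon)\,c(B)+\Phi(B)+1/M\qquad\text{for all }B\subseteq\{1,\dots,n\}.$$

*Proof* Any $d$ consecutive cuts reduce the longest side to at most two thirds of its length. At depth $D$ we therefore have $s<1/M$, which forces $I=\emptyset$.

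We check (13). Whenever $I\ne\emptyset$, we have $s\ge1/M$ and hence $1/\gamma\le108pRM$. Thus $\log(1+\rho)\le C\log(MR)$. The Lipschitz constant grows by a factor $1+\rho$ per level. The logarithm of the right-hand side of (13) is therefore at most $C\log M\,\log(MR)$. This is less than $(R-1)\log2$ if $C_1$ is large enough.

Each call performs at most $\exp(C\kappa\,p^{d-1}R^{2d+1})$ operations and recursive calls. Raising this number to the power $D+1$ gives (2).

We now show by induction on $k$ that a call at depth $D-k$ returns $U$ with

$$c(U)+\Phi(U)\le(1+R^2/p)^k\,c(B)+\Phi(B)+4(2^k-1)\eta\qquad\forall\,B\subseteq I. \tag{15}$$

This is clear if $I=\emptyset$, and in particular for $k=0$. Otherwise, take $(Z,W)$ and $B'$ from Theorem 2. By Theorem 1, some $\sigma$ satisfies $\hat\Phi_\sigma(B')\le\Phi(B)+4\eta$. For the corresponding candidate $U$, Lemma 2 and the induction hypothesis give
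$$\begin{aligned}c(U)+\Phi(U)&\le c(W)+\sum_{j=1}^2\big(c(U_j)+\Phi_j(U_j)\big)\\&\le(1+R^2/p)^{k-1}c(B')+\hat\Phi_\sigma(B')+8(2^{k-1}-1)\eta.\end{aligned}$$
This proves (15). For $k=D$, we have $(1+R^2/p)^D\le e^{\varepsilon/2}\le1+\varepsilon$ and $2^{D+2}\eta=1/M$. □

Our main result follows by penalization.

**Theorem 4** *Let Assumptions 1 and 2 hold, and let (COCP) be feasible. A control $u\in\{0,1\}^n$ with*
$$c^\top u\le(1+\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad\|(y_{\min}-S(u))^+\|_{L^1(\Omega)}\le\delta$$
*can be computed with at most $\exp(C\kappa\,\varepsilon^{1-d}\log^{9d}M)$ operations. The constant $C$ does not depend on $g$, $b$, $y_{\min}$, $c$, or the sources.*

*Proof* If $u=0$ has violation at most $\delta$, return it. Otherwise, let $B\ne\emptyset$ be optimal. We try all possible values of $\bar c=\max_{i\in B}c_i$. For each value, we delete the sources with $c_i>\bar c$ and divide the costs by $\bar c$. For the correct value, $1\le c(B)\le n$.

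Take $\ell(x,t)=(2n/\delta)(y_{\min}(x)-t)^+$, so that $\Phi(B)=0$. Apply Theorem 3 with $\varepsilon/2$ and $2M^2$ in place of $\varepsilon$ and $M$. We obtain

$$c(U)+\Phi(U)\le(1+\varepsilon/2)\,c(B)+\Phi(B)+\varepsilon/4\le(1+\varepsilon)\,c(B)\le2n. \tag{16}$$

Hence $U$ has the required cost, and its violation is at most $\delta$. Among the outputs for all values of $\bar c$, we return a cheapest one with violation at most $\delta$. □

**Corollary 1** *Suppose in addition that $|S(u)(x)-S(u)(x')|\le M|x-x'|^\vartheta$ for all binary $u$ and all $x,x'\in\Omega$, where $\vartheta\in(0,1]$. Then the $L^1$-bound in Theorem 4 can be replaced by $S(u)\ge y_{\min}-\delta$ a.e. in $\Omega$. The constant $C$ then also depends on $\vartheta$.*

*Proof* Let
$$y^*(x)=\operatorname*{ess\,sup}_{x'\in\Omega}\big(y_{\min}(x')-M|x-x'|^\vartheta\big).$$
Every feasible state dominates $y^*$, and $y^*\ge y_{\min}$ at the Lebesgue points of $y_{\min}$. Replacing $y_{\min}$ by $y^*$ therefore preserves the feasible set. Moreover, $y^*$ obeys the same Hölder bound as the states.

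If $y^*-S(u)$ exceeds $\delta$ at some point, it exceeds $\delta/2$ within distance $r=(\delta/(4M))^{1/\vartheta}$ of that point. Since $\Omega$ is Lipschitz, the $L^1$-violation is then at least $\delta r^d/C\ge M^{-C}$. Apply Theorem 4 to $y^*$ with tolerance $M^{-C}/2$. □

*Remark 1* The decisions of the recursive algorithm depend on the states only through values $\Phi(U)$ of subproblems. Suppose that these values are known up to an absolute error $\xi$. If $2\xi$ is added to each computed decrease in the greedy rule, then every greedy step loses at most $4\xi$. Step 4 loses at most $2\xi$. Hence $\xi=\eta/n$ changes the additive error only by a constant factor. All Lipschitz constants are at most $\exp(C\log^2M)$, so an $L^1$-accuracy of $\exp(-C\log^2M)$ in the states of the subproblems suffices. We do not analyze a particular discretization here.

## 7 Mixed-integer controls and upper bounds

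### 7.1 Mixed-integer controls

**Corollary 2** *Let each $u_i$ range over either $\{0,\dots,\bar u_i\}$ or $[0,\bar u_i]$, with positive integers $\bar u_i\le M$. Then Theorem 4 remains valid with $\kappa\log M$ in place of $\kappa$.*

*Proof* Round the continuous components of an optimal control down to multiples of $2^{-k}$. This does not increase the cost, and it changes the state by at most $2^{-k}M/\alpha$ in $V$.

Every variable is now a bounded integer multiple of its unit. It can be written as a sum of $O(k+\log M)$ binary variables, with weights $1,2,4,\dots$ and one remainder. This multiplies $n$ and $\kappa$ by $O(k+\log M)$.

Take $k=\lceil C\log M\rceil$. In the proof of Theorem 4, the set $B$ representing the rounded control then has $\Phi(B)\le\varepsilon/4$, so (16) still holds. If $B$ is empty, then $u=0$ has violation at most $\delta$. □

### 7.2 Upper bounds on the state

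Given $y_{\max}\in L^1(\Omega)$, consider

$$\max\{c^\top u:\ S(u)\le y_{\max}\text{ a.e. in }\Omega,\ u\in\{0,1\}^n\}. \tag{17}$$

Here the small sources near a cut can simply be switched off, so convexity is not needed.

**Theorem 5** *Let Assumption 1 hold, and let (17) be feasible with optimal value* OPT. *Without Assumption 2, and within the bound (2), one can compute $u\in\{0,1\}^n$ with*
$$c^\top u\ge(1-\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad\|(S(u)-y_{\max})^+\|_{L^1(\Omega)}\le\delta.$$

*Proof* We keep $u=0$ as a candidate. As before, we guess the largest $c_i$ used by an optimal control, delete the sources with larger values, and rescale. Then $c_i\le1$ for all remaining indices $i\in I$, and $\mathrm{OPT}\ge1$.

Let $U$ now denote the set of sources that are switched *off*. The negative of the state solves (5) with $f_0=-f_I$ and $f=f_U$, for the non-decreasing nonlinearities $-g(x,-t)$ and $-b(x,-t)$. Take $\ell(x,t)=(n/\delta)(-y_{\max}(x)-t)^+$ and replace $M$ by $M^2$.

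In Step 2 of the algorithm, use the list of all pairs $(Z,W_0\cup J_0)$ with $W_0\subseteq L$, in the notation of the proof of Theorem 2. Given $B\subseteq I$, one of the $p$ hyperplanes satisfies $c(J_0\setminus B)\le c(I\setminus B)/p$. For $W_0=B\cap L$, the set $B'=B\cup J_0$ is compatible, and
$$\Phi(B')\le\Phi(B),\qquad c(B')\le c(B)+c(I\setminus B)/p.$$
The sets $I_j\setminus B'$ are disjoint subsets of $I\setminus B$. The induction leading to (15) therefore gives
$$c(U)+\Phi(U)\le c(B)+\Phi(B)+\frac kp\,c(I\setminus B)+4(2^k-1)\eta.$$
At the root, let $B$ be the complement of an optimal solution. Since $D/p\le\varepsilon/2$ and $1/M^2\le\varepsilon/2$, we obtain
$$c(I\setminus U)-\Phi(U)\ge(1-\varepsilon)\,\mathrm{OPT}.$$
Thus $I\setminus U$ has the required value. Moreover, $\Phi(U)\le n$, which bounds the violation by $\delta$. We return the best candidate with violation at most $\delta$. □

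## 8 A lower bound in three dimensions

We now consider running time on a Turing machine. The exponential time hypothesis asserts that 3-SAT with $m$ variables cannot be decided in time $2^{o(m)}$. We use two known results.

(a) Under ETH, there is $\varepsilon_0>0$ such that, for every $\mu>0$, minimum vertex cover in $n$-vertex graphs of degree at most three cannot be approximated within $1+\varepsilon_0$ in time $\exp(O(n^{1-\mu}))$. This is the standard combination of the sparsification lemma [13], PCPs of quasi-linear size [8], and the linear-size reductions in [3,20].

(b) Every $n$-vertex graph of degree at most six can be drawn in polynomial time in a three-dimensional grid of side $O(\sqrt n)$. Vertices are distinct grid points. Edges are grid paths of length $O(\sqrt n)$ that avoid all other vertices and meet each other only at common endpoints [9].

**Theorem 6** *Assume ETH, and let $\mu>0$. No deterministic algorithm achieves (1) with $\varepsilon=\varepsilon_0$ in time $\exp(O(\log^{2-\mu}M))$ times a polynomial in the input length. This holds already for $\Omega=(0,1)^3$, the Dirichlet Laplacian, unit costs, $\kappa=1$, and $g(x,y)=q(x)y$, where $q\ge0$, the $\psi_i$, and $y_{\min}$ are piecewise constant on boxes with rational data.*

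*Proof* Draw the given graph on the grid $10\mathbb Z^3$ inside a cube $(0,\lambda)^3$, at distance at least 10 from its boundary, where $\lambda=O(\sqrt n)$. Let $x_i$ be the position of vertex $i$. Shorten the path of each edge $e$ by length one at both ends, and call the result $\pi_e$. Distinct paths $\pi_e$ have distance at least $\sqrt2$. The distance from $x_i$ to $\pi_e$ is one if $i\in e$, and at least ten otherwise.

Let $r=1/100$. Define the tube $T_e$ as the open $r$-neighborhood of $\pi_e$ in the maximum norm. Let $P_i$ be the closed cube of side $2r$ centered at $x_i$, and let $X_e$ be a cube of side $r$ centered at an end of $\pi_e$. For an integer $t=\lceil C\sqrt n\rceil$ with a large constant $C$, put $q=0$ on the tubes and $q=t^2$ elsewhere. Consider
$$-\Delta y+qy=\sum_iu_i\chi_{P_i}=:f$$
with zero boundary values. The solution is continuous and non-negative.

Suppose that $u_i=1$ for some $i\in e$. Then $-\Delta y+t^2y\ge\chi_{P_i}$. The comparison principle in the ball of radius two around $x_i$ gives
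$$y(x)\ge\int_{P_i}\Big(\frac{\exp(-t|x-x'|)}{4\pi|x-x'|}-\exp(-1.9\,t)\Big)\mathrm dx'.$$
Indeed, the right-hand side is a subsolution and is negative on the sphere. Hence $y\ge\exp(-1.1\,t)$ at the end of $\pi_e$ next to $x_i$. In $T_e$ the function $y$ is harmonic. Harnack's inequality along a chain of $O(\sqrt n)$ balls yields
$$y\ge\exp\big(-1.1\,t-O(\sqrt n)\big)\ge5^{-t}\qquad\text{on }X_e.$$

Now suppose that $u\ne0$, but that both endpoints of $e$ are switched off. Let $\varphi(x)$ be the infimum, over all paths from an active cube to $x$, of the length spent outside the tubes. Then $\varphi$ is 1-Lipschitz, constant on each tube, and zero on the active cubes.

A path from an active cube to $T_e$ that meets no other tube has length at least 9 outside the tubes. Any other such path spends at least 0.9 before its first tube and at least 1.3 between two different tubes. Thus $\varphi\ge2$ on $T_e$.

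Put $v=\exp(t\varphi)y$. Testing the equation with $\exp(2t\varphi)y$ gives
$$\int|\nabla v|^2+(q-t^2|\nabla\varphi|^2)\,v^2\,\mathrm dx=\int fv\,\mathrm dx.$$
Since $q\ge t^2|\nabla\varphi|^2$ a.e., Poincaré's inequality implies $\|v\|_{L^2}\le\lambda^2\|f\|_{L^2}\le\lambda^2\sqrt n$. Therefore
$$\|y\|_{L^1(X_e)}\le\lambda^2\sqrt n\,\exp(-2t)<\tfrac12\,r^3\,5^{-t}$$
if $C$ is large enough. The same bound is trivial for $u=0$.

Let $y_{\min}=5^{-t}$ on the cubes $X_e$ and $y_{\min}=0$ elsewhere, and put $\delta=\frac12r^35^{-t}$. Every vertex cover is feasible, while every other control has violation greater than $\delta$. After rescaling to the unit cube, we can choose $M$ with $\log M=O(\sqrt n)$. An algorithm as in the statement would thus contradict (a). □

## 9 Conclusions and Future Directions

For localized, non-negative, independently switchable sources, Problem (COCP) can be approximated within any fixed factor greater than one using quasi-polynomially many PDE solves, up to a polynomially small violation of the state constraint. This holds in every fixed dimension and uniformly over convex monotone nonlinearities. Under ETH, polynomial time is impossible in dimension three. In [7], submodularity serves to handle upper state bounds. In our scheme it is needed for the lower bounds, while the upper bounds require only monotonicity.

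Several questions remain open. The exponent of $\log M$ in (2) is far from the value two in Theorem 6, and we do not know whether a polynomial-time scheme exists in the plane. We also do not know whether Theorem 4 holds without convexity. Finally, the scheme does not cover simultaneous upper and lower state bounds, tracking-type objectives, or combinatorial constraints that couple the controls.
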